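\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sco}{sco}
\DeclareMathOperator{\sclco}{sclco}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\winf}{WInf}
\DeclareMathOperator{\wsup}{WSup}
\DeclareMathOperator{\wmin}{WMin}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\L{\mathcal{L}}
\def\M{\mathcal{M}}
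\def\N{\mathcal{N}}
\def\U{\mathcal{U}}
\def\HH{\mathcal{H}}

\begin{document}

\title{\large\bf Sectionally convex hulls of epigraphs of conjugate mappings under nonconvex constraints, with applications to robust vector duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the robust vector problem
\[
\mathrm{(RVP)}\qquad \wmin\{F(x): x\in C,\ G_u(x)\in -S,\ \forall u\in\U\}
\]
in locally convex spaces, with feasible set $A$ and with the objective space ordered by a solid cone $K$. For closed convex data and $k\in\inte K$, Dinh and Long proved that $\epi(F+I_A)^*$ is the closure of the $k$-sectionally convex hull of a qualifying set built from linear Lagrangians.

We show that convexity of the constraints can be traded for dimension of the objective space. The formula holds for the weak qualifying set whenever each infeasible point is removed by a ``cut'' of rank smaller than the number of objectives. Convex constraints are the case of rank zero. When $C$ is bounded, $A$ is closed and convex and the spaces are finite-dimensional, the rank condition is also necessary for the formula to hold for all closed convex objectives. In particular, for compact problems with $p$ objectives and $m$ constraints per scenario, convexity of the constraint mappings can be replaced by convexity of their solution sets if and only if $m<p$. We also weaken the semicontinuity required of $F$ and determine all admissible directions $k$. Finally we obtain Farkas lemmas and zero duality gap for nonconvex problems under a sharp dimension bound. With infinitely many objectives these need no convexity at all.
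\end{abstract}

\section{Introduction}

Throughout, $X,Y,Z$ are real locally convex Hausdorff spaces, and $K\subsetneq Y$, $S\subset Z$ are closed convex cones with $\inte K\ne\emptyset$. Given nonempty sets $C\subset X$ and $\U$ and proper mappings $F\colon X\to Y^\bullet$, $G_u\colon X\to Z^\bullet$, we deal with the problem
\[
\mathrm{(RVP)}\qquad \wmin\{F(x): x\in C,\ G_u(x)\in -S,\ \forall u\in\U\}.
\]
We put $A_u:=C\cap G_u^{-1}(-S)$ and $A:=\bigcap_{u\in\U}A_u$, and always suppose that $A$ meets $\dom F$.

Farkas lemmas and duality theorems for such problems are derived from descriptions of $\epi(F+I_A)^*$ by Lagrangians \cite{DGLL,DGLM,DL18}. Three qualifying sets $\A_k\subset\A\subset\B$ are in use. Their multipliers are, respectively, the operators $z^*(\cdot)k$, the positive operators and the weakly positive operators. The main result of Dinh and Long \cite[Theorems 4.1, 4.2]{DL} is the formula
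\begin{equation}\label{DL}
\epi(F+I_A)^*=\cl(\sco_k\M),\qquad \M\in\{\A_k,\A,\B\},
\end{equation}
where $\sco_k$ is the $k$-sectionally convex hull. They prove it for $k\in\inte K$ under the hypothesis
\begin{itemize}[leftmargin=3.5em]
\item[$(\HH_0)$] $C$ is closed and convex, $F$ is $K$-convex and positively $K$-lsc, and every $G_u$ is $S$-convex and $S$-epi closed.
\end{itemize}

The later representations in \cite{DL21a,DL21b} dispense with the closure under regularity conditions, but they keep the convexity of the data. For convex data, multipliers of rank one are enough (see also \cite{HLRT}). For nonconvex data one usually gives up linear multipliers in favour of augmented or nonlinear Lagrangians \cite{AG,HY,RW}, or of convex processes \cite{GM}. The closest work known to us that keeps linear multipliers concerns multiobjective integer linear programs \cite{BPSS,DSS}. It shows that matrix multipliers can give better bounds than the convex hull relaxation, and gives conditions for tightness at supported solutions. Convex sets described by nonconvex constraints were studied by Lasserre \cite{Las}, in connection with scalar optimality conditions.

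Here we keep the qualifying sets unchanged and determine how much convexity \eqref{DL} needs. The answer depends on
\[
d_Y:=\dim\big(Y/(K\cap -K)\big),\qquad d_Z:=\dim\big(Z/(S\cap -S)\big),
\]
regarded as elements of $\{0,1,2,\dots,\infty\}$. For the usual orders on $\R^p$ and $\R^m$ these are the numbers of objectives and of constraints per scenario. Our results are the following.
\begin{itemize}
\item Formula \eqref{DL} holds for $\B$ if every infeasible point is removed by a cut of rank less than $d_Y$ (Theorem \ref{main}). The convex objective need only be $K$-epi closed, and $k$ may be any element of $K\setminus(-K)$. The case of rank zero already contains the theorems of \cite{DL} quoted above.
\item For bounded problems with a closed convex feasible set and $d_Y<\infty$, the rank condition is necessary as well, in the sense of Theorem \ref{nec}.
\item For weakly compact problems, convexity of the mappings $G_u$ can be replaced by convexity of the sets $A_u$ exactly when $d_Z+1\le d_Y$ (Theorem \ref{threshold}). For the usual orders the same is true of $\A$ (Theorem \ref{pos}). This effect is absent when $Y=\R$.
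\item For a weakly compact problem with one scenario and $n$ convex pieces, $\epi(F+I_A)^*=\cl\B$ and there is no duality gap, provided that $n+d_Z\le d_Y$ (Theorem \ref{dual}). This bound is sharp for every $n$. If $d_Y=\infty$, no convexity is needed.
\end{itemize}

Section 2 fixes the notation. Section 3 develops our two tools, a criterion for sectional hulls and the notion of a cut. The representations are proved in Section 4. Sections 5 and 6 treat Farkas lemmas and duality, and Section 7 specializes to multiobjective programs.

\section{Preliminaries and notation}

Let $Y^\bullet:=Y\cup\{\pm\infty_Y\}$. For $H\colon X\to Y^\bullet$ put $\dom H:=\{x:H(x)\ne+\infty_Y\}$ and $\epi H:=\{(x,w)\in X\times Y:w\in H(x)+K\}$. The mapping $H$ is \emph{proper} if $\dom H\neq\emptyset$ and $H$ omits the value $-\infty_Y$. It is \emph{$K$-convex} if $\epi H$ is convex, and \emph{$K$-epi closed} if $\epi H$ is closed. The same terms are used for $(Z,S)$. The dual cones are $K^+$ and $S^+$. We call $H$ \emph{positively $K$-lsc} if $y^*\circ H$ is lsc for all $y^*\in K^+\setminus\{0\}$, where $y^*(+\infty_Y):=+\infty$. Such a mapping is $K$-epi closed, because $\epi H$ is the intersection of the sets $\{(x,w):y^*(H(x))\le y^*(w)\}$. The indicator $I_D$ equals $0_Y$ on $D$ and $+\infty_Y$ elsewhere. The space $\R^m$ carries the maximum norm, and $\R^0=\{0\}$.

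Fix $k_0\in\inte K$. We use freely that $K+\inte K=\inte K$, that $K$ misses $-\inte K$, and that nonzero elements of $K^+$ are positive on $\inte K$. By separation, if a convex subset of $Y$ misses $-\inte K$, then some $y^*\in K^+$ with $y^*(k_0)=1$ is nonnegative on it.

For $\emptyset\ne M\subset Y$, the weak supremum $\wsup M$ is the boundary of $M-\inte K$ if this set differs from $Y$, and is $\{+\infty_Y\}$ otherwise. Also $\winf M:=-\wsup(-M)$ and $\wmin M:=M\cap\winf M$ (see \cite{Tan} and \cite[Lemma 2.3]{DL}). The conjugate of a proper mapping $H$ is $H^*(L):=\wsup\,(L-H)(\dom H)$ for $L\in\L(X,Y)$.

We identify $(L,y)\in\L(X,Y)\times Y$ with the continuous affine mapping $\Lambda=L(\cdot)-y$, and write $\Aff(X)$ for the space of continuous affine real functions. Both spaces carry the topology of pointwise convergence. By \cite[Theorem 3.1]{DGLM}, the set $\epi H^*:=\{(L,y):y\in H^*(L)+K\}$ is described by
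\begin{equation}\label{epi}
\Lambda\in\epi H^*\iff H(x)-\Lambda(x)\notin-\inte K\quad\forall x\in\dom H.
\end{equation}

For $k\ne0_Y$ let $E_k:=\{a(\cdot)k:a\in\Aff(X)\}$, a closed subspace. A set $\M\subset\L(X,Y)\times Y$ is \emph{$k$-sectionally convex} if it meets each translate of $E_k$ in a convex set. Its $k$-sectionally convex hull and its $k$-sectionally closed convex hull are \cite[Propositions 3.1, 3.2]{DL}
\[
\sco_k\M=\bigcup_\Lambda\co\big(\M\cap(\Lambda+E_k)\big),\qquad
\sclco_k\M=\bigcup_\Lambda\cl\co\big(\M\cap(\Lambda+E_k)\big).
\]
For every proper $H$ and $k\in K\setminus\{0_Y\}$, the set $\epi H^*$ is closed and $k$-sectionally convex \cite[Proposition 3.3, Remark 3.1]{DL}. Hence, for these $k$,
\begin{equation}\label{easy}
\M\subset\epi H^*\ \Longrightarrow\ \sclco_k\M\subset\cl(\sco_k\M)\subset\epi H^*.
\end{equation}

To describe the qualifying sets, put
\[
Q_u:=\{(x,z)\in C\times Z:z\in G_u(x)+S\},
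\]
so that $A_u=\{x:(x,0_Z)\in Q_u\}$. For $u\in\U$ and $T\in\L(Z,Y)$ consider the condition
\begin{equation}\label{lag}
F(x)-\Lambda(x)+Tz\notin-\inte K\quad\text{for all }(x,z)\in Q_u\text{ with }x\in\dom F.
\end{equation}
The sets $\A_k$ (for $k\in K$), $\A$ and $\B$ consist of all $\Lambda$ that satisfy \eqref{lag} for some $u$ and some $T$ such that, respectively,
\[
T=z^*(\cdot)k\text{ with }z^*\in S^+,\qquad T(S)\subset K,\qquad T(S)\cap(-\inte K)=\emptyset .
\]
These are the sets of \cite{DL}; see statements $(\delta)$, $(\beta)$, $(\gamma)$ in Theorems 5.1 and 5.2 there. The operators of the third kind form the cone $\L_+^w(S,K)$. In fact \eqref{lag} forces $T\in\L^w_+(S,K)$: take $x\in A\cap\dom F$ and $z=\lambda s$ with $s\in S$, and let $\lambda\to\infty$. Taking $z=0_Z$ shows that
\[
\A_k\subset\A\subset\B\subset\epi(F+I_A)^*.
\]

A \emph{minorant pair} of $H$ is a pair $(y^*,b)\in K^+\times\Aff(X)$ with $b\le y^*\circ H$ on $\dom H$. These pairs form a convex cone.

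\begin{lemma}\label{minor}
Let $H$ be proper, $K$-convex and $K$-epi closed, and let $k\in K\setminus(-K)$.
\begin{itemize}[nosep]
\item[\rm(i)] If $(x,w)\notin\epi H$, there is a minorant pair with $y^*(k)=1$ and $y^*(w)<b(x)$.
\item[\rm(ii)] If $0\le m<d_Y$, there are minorant pairs $(e_j^*,b_j)$, $j=0,\dots,m$, such that the $e_j^*$ are linearly independent and $\sum_je_j^*(k)=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Strict separation of a point $(x,w)$ from $\epi H$ gives a minorant pair with $y^*(w)<b(x)$. Apply this to $(x_0,H(x_0)+v)$, where $x_0\in\dom H$ and $v\notin K$. The resulting pair satisfies $y^*(v)<0$. In particular, $v=-k$ gives a minorant pair $(e_0^*,b_0)$ with $e_0^*(k)>0$. Adding a small positive multiple of it to a separating pair and normalizing proves (i).

The same observation shows that the first components of the minorant pairs have common kernel $K\cap-K$. Their span therefore has dimension at least $m+1$. Complete $e_0^*$ to $m+1$ independent first components and rescale.
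\end{proof}

\begin{lemma}\label{tube}
Suppose that $Q_u$ is weakly closed and that $D\subset C\setminus A_u$ is weakly compact. Then there are a finite $m\le d_Z$ and $\pi\in\L(Z,\R^m)$ such that $\|\pi z\|\ge1$ whenever $(x,z)\in Q_u$ and $x\in D$.
\end{lemma}

\begin{proof}
The set $D\times\{0_Z\}$ misses $Q_u$. By compactness, so does $D\times W$ for some weak neighborhood $W$ of $0_Z$. If $d_Z=\infty$, take any $m$ and $\pi$ with $\{z:\|\pi z\|<1\}\subset W$. If $d_Z<\infty$, the quotient map onto $Z/(S\cap-S)\cong\R^{d_Z}$ is continuous and open. Hence a multiple $\pi$ of it satisfies $\{z:\|\pi z\|<1\}\subset W+(S\cap-S)$. This suffices, since $Q_u$ is invariant under translation by $\{0_X\}\times(S\cap-S)$.
\end{proof}

\begin{lemma}\label{ray}
If $\dim X=d_Y<\infty$, every linear mapping $X\to Y$ sends some nonzero vector into $-K$.
\end{lemma}

\begin{proof}
The subspace $(K\cap-K)+\R k_0$ has codimension $d_Y-1$, so it contains the image of some $x\ne0$. One of $x$ and $-x$ is as required.
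\end{proof}

\section{Basic tools: Admissible pairs and cuts}

\subsection{A criterion for sectionally convex hulls}

\begin{definition}
Let $k\in K\setminus(-K)$ and $\M\subset\L(X,Y)\times Y$. A pair $(y^*,b)\in K^+\times\Aff(X)$ with $y^*(k)=1$ is \emph{$\M$-admissible} if $\M$ contains every $\Lambda$ such that $y^*\circ\Lambda\le b$ on $X$.
\end{definition}

The way affine functions are lifted to affine mappings in the next proof comes from the proof of \cite[Theorem 4.1]{DL}. There a single functional $y^*$ is fixed by the given $\Lambda$. Here different pairs may use different functionals, so that $y^*$ can later be adapted to a constraint.

\begin{proposition}\label{crit}
Let $H$ be proper, $k\in K\setminus(-K)$ and $\M\subset\epi H^*$. Suppose that a set $\N$ of $\M$-admissible pairs satisfies
\begin{equation}\label{cutout}
\epi H=\{(x,w):e^*(w)\ge b(x)\ \ \forall(e^*,b)\in\N\}.
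\end{equation}
Then $\epi H^*=\cl(\sco_k\M)$. If $k\in\inte K$, then also $\epi H^*=\sclco_k\M$.
\end{proposition}

\begin{proof}
We may assume that $(e^*,b)\in\N$ implies $(e^*,b-c)\in\N$ for all constants $c\ge0$. If $k\in\inte K$, we take $k_0=k$. In view of \eqref{easy}, it suffices to approximate a given $\Lambda\in\epi H^*$.

$\bullet$ \emph{Step 1.} By \eqref{cutout}, $\epi H$ is convex. The convex set $\{w-\Lambda(x):(x,w)\in\epi H\}$ misses $-\inte K$. So there is $y^*\in K^+$ with $y^*(k_0)=1$ and
\begin{equation}\label{valid}
y^*(w)\ge y^*(\Lambda(x))\quad\forall(x,w)\in\epi H.
\end{equation}

$\bullet$ \emph{Step 2. The pair $(y^*,y^*\circ\Lambda)$ lies in the closed convex cone generated by $\N$}, where $Y^*$ has the weak$^*$ topology. Otherwise, by separation, there is $(\bar x,\bar w,t)\in X\times Y\times\R$ such that the linear form
\[
\psi(e^*,x^*(\cdot)-r):=e^*(\bar w)-x^*(\bar x)+tr
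\]
is nonnegative on $\N$ and negative at $(y^*,y^*\circ\Lambda)$. Letting $r\to\infty$ within $\N$ gives $t\ge0$. Take $(x_0,w_0)\in\epi H$ and, for $s>0$, put $(x_s,w_s):=(x_0+s\bar x,w_0+s\bar w)/(1+st)$. For every pair $(e^*,b)$,
\[
(1+st)\big(e^*(w_s)-b(x_s)\big)=e^*(w_0)-b(x_0)+s\,\psi(e^*,b).
\]
Thus $(x_s,w_s)\in\epi H$ by \eqref{cutout}, while \eqref{valid} fails at this point for large $s$. This is a contradiction.

$\bullet$ \emph{Step 3.} Take a net $(y_\alpha^*,b_\alpha)\to(y^*,y^*\circ\Lambda)$ in the convex cone generated by $\N$. We may assume that $y^*_\alpha(k_0)>0$. The mappings
\[
\Lambda_\alpha:=\Lambda+\frac{b_\alpha-y_\alpha^*\circ\Lambda}{y_\alpha^*(k_0)}\,k_0
\]
converge pointwise to $\Lambda$ and satisfy $y_\alpha^*\circ\Lambda_\alpha=b_\alpha$. Fix $\alpha$ and write $(y_\alpha^*,b_\alpha)$ as a finite sum $\sum_i\theta_i(e_i^*,b_i)$ with $\theta_i>0$ and $(e_i^*,b_i)\in\N$. Put
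\[
\Lambda_{\alpha,i}:=\Lambda_\alpha+(b_i-e_i^*\circ\Lambda_\alpha)\,k .
\]
Then $e_i^*\circ\Lambda_{\alpha,i}=b_i$, so $\Lambda_{\alpha,i}\in\M\cap(\Lambda_\alpha+E_k)$. Moreover,
\[
\sum\nolimits_i\theta_i(\Lambda_{\alpha,i}-\Lambda_\alpha)=(b_\alpha-y_\alpha^*\circ\Lambda_\alpha)\,k=0 .
\]
Hence $\Lambda_\alpha\in\co(\M\cap(\Lambda_\alpha+E_k))$, and $\Lambda\in\cl(\sco_k\M)$. If $k=k_0$, then $\Lambda_\alpha+E_k=\Lambda+E_k$ for all $\alpha$, and so $\Lambda\in\sclco_k\M$.
\end{proof}

\subsection{Cuts of finite rank}

\begin{definition}
Let $m\ge0$ be an integer. A \emph{cut of rank $m$} is a quadruple $(u,a,z^*,\pi)\in\U\times\Aff(X)\times Z^*\times\L(Z,\R^m)$ such that
\begin{itemize}[leftmargin=3.5em]
\item[(c1)] $a(x)\le z^*(z)+\|\pi z\|$ for all $(x,z)\in Q_u$;
\item[(c2)] for each $x^*\in X^*$, the quotient $x^*(x)/(1+\|\pi z\|)$ is bounded on the set $\{(x,z)\in Q_u:a(x)>z^*(z)\}$.
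\end{itemize}
The cut \emph{removes} a point $\bar x$ if $a(\bar x)>0$.
\end{definition}

By (c1) we have $a\le0$ on $A_u$, so no feasible point is ever removed. Condition (c2) is automatic if $C$ is bounded, and it follows from (c1) if $m=0$. The right-hand side of (c1) has the form familiar from sharp augmented Lagrangians and weak subgradients \cite{AG,RW}. Restricting the norm to $m$ linear combinations of the constraints is in the spirit of the aggregation closures of integer programming \cite{BDDMP}.

\begin{proposition}\label{cuts}
Let $u\in\U$ and $\bar x\in C\setminus A_u$.
\begin{itemize}[nosep]
\item[\rm(i)] If $G_u$ is $S$-convex and $S$-epi closed, a cut of rank $0$ removes $\bar x$.
\item[\rm(ii)] If $C$ is weakly compact, $Q_u$ is weakly closed and $A_u$ is convex, a cut $(u,a,0,\pi)$ of finite rank $m\le d_Z$ removes $\bar x$.
\item[\rm(iii)] Let $X$ be normed, $Z=\R^m$, and $A_u$ bounded, closed and convex. If $\operatorname{dist}(x,A_u)\le c\operatorname{dist}(G_u(x),-S)$ on $C\cap\dom G_u$ for some $c>0$, a cut of rank $m$ removes $\bar x$.
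\end{itemize}
\end{proposition}

\begin{proof}
(i) Strict separation of $(\bar x,0_Z)$ from $\epi G_u\supset Q_u$ gives $a$ and $z^*$ with $a(x)\le z^*(z)$ on $Q_u$ and $a(\bar x)>0$.

(ii) The convex set $A_u$ is closed, being a slice of $Q_u$. Choose $a\in\Aff(X)$ with $a<0$ on $A_u$ and $a(\bar x)>0$, scaled so that $a\le1$ on $C$. Lemma \ref{tube} with $D=\{x\in C:a(x)\ge0\}$ provides $\pi$ such that $a(x)\le\|\pi z\|$ on $Q_u$.

(iii) Choose $x^*$ of norm one such that $a:=x^*-\sup_{A_u}x^*$ is positive at $\bar x$, and let $z^*=0$, $\pi z=cz$. On $Q_u$ we have $a(x)\le\operatorname{dist}(x,A_u)\le\|\pi z\|$. This gives (c1), and also (c2) because $A_u$ is bounded.
\end{proof}

\section{Epigraphs of conjugate mappings via cuts}

We replace $(\HH_0)$ by the following two hypotheses.
\begin{itemize}[leftmargin=3.5em]
\item[$(\HH_1)$] $F+I_C$ is $K$-convex and $K$-epi closed.
\item[$(\HH_2)$] Every point of $C\setminus A$ is removed by a cut of rank less than $d_Y$.
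\end{itemize}
Hypothesis $(\HH_0)$ implies $(\HH_1)$. By Proposition \ref{cuts}(i), it also implies $(\HH_2)$ with cuts of rank $0$. So the next theorem contains Theorems 4.1, 4.2 and Corollary 4.1 of \cite{DL}.

\begin{theorem}[Representation under the rank condition]\label{main}
Assume $(\HH_1)$ and $(\HH_2)$. Then
\begin{align}
\epi(F+I_A)^*&=\cl(\sco_k\B)&&\text{for all }k\in K\setminus(-K),\label{rep1}\\
\epi(F+I_A)^*&=\sclco_k\B&&\text{for all }k\in\inte K.\label{rep2}
\end{align}
If cuts of rank $0$ suffice in $(\HH_2)$, both formulas also hold with $\A_k$ or $\A$ in place of $\B$.
\end{theorem}

\begin{proof}
Fix $k\in K\setminus(-K)$. We construct a set $\N$ to which Proposition \ref{crit} applies with $H=F+I_A$.

$\bullet$ \emph{Step 1. Every minorant pair $(y^*,b)$ of $F+I_C$ with $y^*(k)=1$ is $\A_k$-admissible.} If $y^*\circ\Lambda\le b$, then $y^*\circ(F-\Lambda)\ge0$ on $C\cap\dom F$. So \eqref{lag} holds with $T=0$ and any $u$.

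$\bullet$ \emph{Step 2. The pairs attached to a cut.} Let $(u,a,z^*,\pi)$ be a cut of rank $m<d_Y$. Take minorant pairs $(e_j^*,b_j)$, $j=0,\dots,m$, of $F+I_C$ as in Lemma \ref{minor}(ii), and put $y^*:=\sum_je_j^*$, $b:=\sum_jb_j$. We shall show that the pairs
\begin{equation}\label{pairs}
\big(y^*,\ b+t(a-\varepsilon)\big),\qquad t>0,\ \varepsilon>0,
\end{equation}
are $\B$-admissible.

By linear independence there is a linear mapping $J\colon\R^m\to Y$ with
\[
e_j^*(J\xi)=\xi_j\quad(1\le j\le m),\qquad e_0^*(J\xi)=-\xi_1-\dots-\xi_m .
\]
The $m+1$ numbers $e_j^*(J\xi)$ add up to zero. Therefore
\begin{equation}\label{J}
y^*\circ J=0,\qquad \|\xi\|\le m\max_{0\le j\le m}e_j^*(J\xi).
\end{equation}
Let $\Lambda$ satisfy $y^*\circ\Lambda\le b+t(a-\varepsilon)$. For $\mu>0$ define
\[
T_\mu z:=t\,z^*(z)\,k+\mu\,J\pi z .
\]

$\bullet$ \emph{Step 3. For large $\mu$, condition \eqref{lag} holds with $T=T_\mu$.} Suppose that $(x,z)\in Q_u$, $x\in\dom F$ and
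\[
v:=F(x)-\Lambda(x)+T_\mu z\in-K.
\]
Since $y^*(k)=1$ and $y^*\circ J=0$, we have $0\ge y^*(v)\ge t\,(z^*(z)-a(x)+\varepsilon)$. Together with (c1), this gives
\begin{equation}\label{eps}
\varepsilon\le a(x)-z^*(z)\le\|\pi z\|.
\end{equation}
If $m=0$, this is impossible. In that case (c1) also gives $z^*\in S^+$, so the pairs \eqref{pairs} are even $\A_k$-admissible.

Let $m\ge1$. By \eqref{J}, $e_j^*(J\pi z)\ge\|\pi z\|/m$ for some $j$. We use first $e_j^*(v)\le0$, and then (c1) and $0\le e_j^*(k)\le1$, to get
\begin{align*}
\frac\mu m\|\pi z\|&\le e_j^*(\Lambda(x))-b_j(x)-t\,e_j^*(k)\,z^*(z)\\
&\le\big[e_j^*(\Lambda(x))-b_j(x)-t\,e_j^*(k)\,a(x)\big]+t\|\pi z\|.
\end{align*}
The bracket is one of $m+1$ continuous affine functions of $x$, none of which depends on $\mu$. By \eqref{eps}, condition (c2) applies to $(x,z)$. Hence there is $M>0$, independent of $\mu$, $x$ and $z$, such that
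\[
\frac\mu m\|\pi z\|\le M(1+\|\pi z\|)\le M(1+\varepsilon^{-1})\|\pi z\| .
\]
As $\|\pi z\|>0$, this is impossible for $\mu>mM(1+\varepsilon^{-1})$. Thus $\Lambda\in\B$.

$\bullet$ \emph{Step 4.} Let $\N$ consist of the pairs of Step 1 and of the pairs \eqref{pairs} for the cuts provided by $(\HH_2)$. Since $a\le0$ on $A$, all of them are minorant pairs of $F+I_A$. Conversely, let $(x,w)$ satisfy all the inequalities in \eqref{cutout}. By Lemma \ref{minor}(i), $(x,w)\in\epi(F+I_C)$. If $x\notin A$, take a cut that removes $x$ and choose $0<\varepsilon<a(x)$. Then $y^*(w)\ge b(x)+t(a(x)-\varepsilon)$ for all $t>0$, which is absurd. So \eqref{cutout} holds for $H=F+I_A$, and Proposition \ref{crit} gives all the assertions.
\end{proof}

\begin{remark}
Since $E_k=E_{-k}$, formula \eqref{rep1} holds whenever exactly one of $k$ and $-k$ lies in $K$. For every other $k\ne0_Y$ it fails for some data satisfying $(\HH_0)$ with $F=0$.

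If $k\notin K\cup(-K)$, take $C=\{0_X\}$ and $G_u=0$. For small $\varepsilon>0$ both points $(0,\pm k-\varepsilon k_0)$ lie in $\B$, but their midpoint is not in $\epi I_A^*$.

If $k\in K\cap(-K)$, take $C=X=\R^2$, $S=\R_+$ and $G_u(x)=x_u$ for $u=1,2$. The set $\epi I_{A_1}^*\cup\epi I_{A_2}^*$ is closed, is invariant under translation by $E_k$, and contains $\B$. It does not contain the element $x\mapsto(x_1+x_2)k_0$ of $\epi I_A^*$.
\end{remark}

We next show that $(\HH_2)$ is the exact constraint qualification for bounded problems. The mappings $G_u$ below are arbitrary.

\begin{theorem}[Necessity of the rank condition]\label{nec}
Let $d_Y<\infty$, let $C$ be bounded, closed and convex, and let $A$ be nonempty, closed and convex. The following are equivalent:
\begin{itemize}[nosep]
\item[\rm(a)] $(\HH_2)$ holds;
\item[\rm(b)] \eqref{rep1} and \eqref{rep2} hold for every proper, $K$-convex and $K$-epi closed $F$ with $A\cap\dom F\ne\emptyset$;
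\item[\rm(c)] for $F=0$ and some $k\in\inte K$, one has $\epi I_A^*=\sclco_k\B$.
\end{itemize}
If $\dim X<\infty$, they are also equivalent to
\begin{itemize}[nosep]
\item[\rm(d)] for $F=0$ and some $k\in\inte K$, one has $\epi I_A^*=\cl(\sco_k\B)$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main} gives (a)$\Rightarrow$(b), and (b) implies (c) and (d). Assume either (c), or (d) with $\dim X<\infty$. Let $\bar x\in C\setminus A$. Choose $c\in\Aff(X)$ with $c\le0$ on $A$ and $c(\bar x)>1$. Then $c(\cdot)k\in\epi I_A^*$.

$\bullet$ \emph{Step 1. The set $\sco_k\B$ has an element $c'(\cdot)k+R$ with $c'\in\Aff(X)$, $c'(\bar x)>1$ and $R(x)+k\in K$ for all $x\in C$.} Under (c) we have $c(\cdot)k\in\cl\co(\B\cap E_k)$, and we can take $R=0$. Under (d) take $c'=c$ and $R$ close to $0$. This works because $k\in\inte K$ and because, on a finite-dimensional space, pointwise convergence of affine mappings is uniform on bounded sets.

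$\bullet$ \emph{Step 2.} This element is a convex combination of elements of $\B\cap(R+E_k)$. One of them has the form $(a(\cdot)+1)k+R$ with $a(\bar x)>0$. Let $u$ and $T$ be as in \eqref{lag} for it. Adding $R(x)+k\in K$ to the vector in \eqref{lag}, we obtain
\begin{equation}\label{Tz}
Tz-a(x)k\notin-\inte K\quad\forall(x,z)\in Q_u.
\end{equation}

$\bullet$ \emph{Step 3.} Put $m:=d_Y-1$. Choose a basis $k,v_1,\dots,v_m$ of a complement of $K\cap-K$, with the $v_j$ so small that $k-\sum_j\xi_jv_j\in K$ whenever $\|\xi\|\le1$. Write
\[
Tz\in z^*(z)k+\sum\nolimits_j(\pi z)_jv_j+(K\cap-K).
\]
The mappings $z^*$ and $\pi$ are continuous, since $K\cap-K$ is closed and of finite codimension. By the choice of the $v_j$, we have $Tz\in(z^*(z)+\|\pi z\|)k-K$. So \eqref{Tz} implies (c1), and (c2) holds because $C$ is bounded. We have found a cut of rank $d_Y-1$ that removes $\bar x$.
\end{proof}

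If $\B$ is replaced by $\A_k$, the last proof produces $\pi=0$. Thus the set $\A_k$ detects only cuts of rank $0$, and the gain in Theorem \ref{main} is due to operator multipliers. We now express this gain through dimensions alone. The inequality $d_Z+1\le d_Y$ means that $d_Z<d_Y$ or $d_Y=\infty$.

\begin{theorem}[The dimension threshold]\label{threshold}\leavevmode
\begin{itemize}[nosep]
\item[\rm(i)] Let $d_Z+1\le d_Y$. If $(\HH_1)$ holds, $C$ is weakly compact, every $Q_u$ is weakly closed and every $A_u$ is convex, then \eqref{rep1} and \eqref{rep2} hold.
\item[\rm(ii)] Let $(Y,K)$ and $(Z,S)$ be any ordered spaces as above with $d_Z+1>d_Y$. Then there is a problem with $\dim X=d_Y<\infty$, $F=0$, $C$ compact and convex, a single continuous constraint mapping and $A$ convex, such that $\epi I_A^*\ne\cl(\sco_k\B)$ for every $k\in K\setminus\{0_Y\}$.
\end{itemize}
\end{theorem}

\begin{proof}
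(i) Combine Proposition \ref{cuts}(ii) with Theorem \ref{main}.

(ii) Here $d_Y$ is finite and $d_Y\le d_Z$. Let $X$ be a subspace of $Z$ of dimension $d_Y$ that meets $S\cap-S$ only at $0$. The closed convex cone $N:=X\cap(-S)$ is pointed. So some nonzero linear form $\ell$ on $X$ is positive on $N\setminus\{0\}$. Take $e\in X$ with $\ell(e)=1$, and a norm $|\cdot|$ on $X$ so small that the convex cone $\Gamma:=\{x:|x|\le\ell(x)\}$ contains $N$ and $e$. Put
\[
\nu(x):=\max\{\ell(x),|x|\},\quad C:=\{x:\nu(x)\le1\},\quad G(x):=x-(1-\nu(x))e.
\]
If $x\in A$, then $x\in(1-\nu(x))e+N\subset\Gamma$. Since $\nu=\ell$ on $\Gamma$, it follows that
\[
A=\{x\in\Gamma:\ \ell(x)\le1,\ x-(1-\ell(x))e\in N\}.
\]
This set is convex and contains $e/2$, and $\ell\ge1/2$ on it. Hence $(\frac12-\ell(\cdot))k_0$ belongs to $\epi I_A^*$. It does not belong to $\epi I_{\{0\}}^*=\{(L,y):y\notin-\inte K\}$.

Now let $(L,y)\in\B$, with multiplier $T$. By Lemma \ref{ray} there is $x$ with $\nu(x)=1$ and $Tx-Lx\in-K$. As $G(x)=x$, condition \eqref{lag} gives $y+Tx-Lx\notin-\inte K$, whence $y\notin-\inte K$. So $\B\subset\epi I_{\{0\}}^*$, and \eqref{easy} yields $\cl(\sco_k\B)\subset\epi I_{\{0\}}^*$.
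\end{proof}

The set $Q_u$ is weakly closed if, for instance, $C$ is compact and $G_u$ is continuous on $C$. Part (i) also covers, as soon as $d_Y\ge2$, every family of lsc quasiconvex scalar constraints on a weakly compact convex set.

\begin{example}
Let $X=Z=\R$, $S=\R_+$, $C=[-1,1]$, $G(x)=x^3$ and $F=0$. Then $A=[-1,0]$. Since
\begin{equation}\label{third}
(\tfrac13,0)=\tfrac19(-1,-1)+\tfrac89(\tfrac12,\tfrac18),
\end{equation}
no cut of rank $0$ removes $1/3$. By Theorems \ref{nec} and \ref{threshold}, formula \eqref{rep1} fails for $Y=\R$ and holds whenever $d_Y\ge2$.
\end{example}

\begin{example}
Condition (c2) cannot be omitted. Let $C=[-1,1]\times\R$, $S=\R_+$, $G(x)=x_1^3$, $F=0$, $K=\R_+^2$ and $k=(1,1)$. The functions $a(x)=\delta^2(x_1-\delta)$, $\delta>0$, satisfy (c1) with $z^*=0$ and $\pi z=z$. At each infeasible point of $C$, one of them is positive.

Let $\mathcal O$ be the set of all $\Lambda=(\Lambda^1,\Lambda^2)$ such that $\Lambda^1-\Lambda^2$ depends on $x_2$. It is open and is a union of translates of $E_k$. Let $\Lambda\in\B\cap\mathcal O$ have multiplier $T$, and put $\Psi(x,z):=Tz-\Lambda(x)$. Choose $s_1,s_2$ so that $\Psi^1-\Psi^2$ has the same value at the points $q_1=(-1,s_1,-1)$ and $q_2=(\frac12,s_2,\frac18)$ as at $q_0=(\frac13,0,0)$. By \eqref{third} and the definition of $\mathcal O$, we have $q_0=\frac19q_1+\frac89q_2$. So $\Psi(q_0)$ lies on a segment parallel to $k$ whose ends are outside $-\inte K$. Hence $\Lambda(\frac13,0)\notin\inte K$.

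By \eqref{easy}, the last relation extends to all $\Lambda\in\mathcal O\cap\cl(\sco_k\B)$. It fails for $\Lambda(x)=(x_1+x_2,x_1-x_2)$, which lies in $\mathcal O\cap\epi I_A^*$.
\end{example}

\section{Vector Farkas-type results for nonconvex systems}

Theorem \ref{main} and \eqref{epi} give at once the following principle, which was obtained under $(\HH_0)$ in \cite[Theorem 5.3]{DL}.

\begin{corollary}
Assume $(\HH_1)$ and $(\HH_2)$, and let $k\in K\setminus(-K)$. Then $\B$ is closed and $k$-sectionally convex if and only if the following holds: whenever $F-\Lambda$ avoids $-\inte K$ on $A$, condition \eqref{lag} is satisfied for some $u\in\U$ and $T\in\L_+^w(S,K)$.
\end{corollary}

For strict inequalities we can do without any qualification condition, and also without convexity of $F$ and $A_u$. We say that a mapping has \emph{at most $n$ convex pieces} if its epigraph is a union of $n$ convex sets. For $n=\infty$ this is understood to impose no condition. We assume:
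\begin{itemize}[leftmargin=3.5em]
\item[$(\HH_3)$] $C$ is weakly compact, every $Q_u$ is weakly closed, and $y^*\circ F$ is weakly lsc on $C$ for all $y^*\in K^+\setminus\{0\}$.
\end{itemize}

\begin{theorem}[Nonconvex vector Farkas lemma]\label{farkas}
Assume $(\HH_3)$. Let $u\in\U$, and suppose that $F+I_{A_u}$ has at most $n$ convex pieces, where $1\le n\le\infty$ and $n+d_Z\le d_Y$. For every $\Lambda$ the following are equivalent:
\begin{itemize}[nosep]
\item[$(\alpha)$] $F(x)-\Lambda(x)\notin-K$ for all $x\in A_u\cap\dom F$;
\item[$(\beta)$] there is $T\in\L_+^w(S,K)$ such that $F(x)-\Lambda(x)+Tz\notin-K$ for all $(x,z)\in Q_u$ with $x\in\dom F$.
\end{itemize}
\end{theorem}

\begin{proof}
Taking $z=0_Z$ gives $(\beta)\Rightarrow(\alpha)$. Assume $(\alpha)$ and put $\Phi:=F-\Lambda$.

$\bullet$ \emph{Step 1. There are $\eta>0$, a finite $r\le n$ and $y_1^*,\dots,y_r^*\in K^+$ with $y_i^*(k_0)=1$ such that $\max_iy_i^*\circ\Phi\ge2\eta$ on $A_u$.} By $(\alpha)$, the weakly compact set $A_u$ is covered by the relatively weakly open sets $\{x\in C:y^*(\Phi(x))>0\}$, where $y^*\in K^+$ and $y^*(k_0)=1$. Take a finite subcover. The maximum of the corresponding functions is weakly lsc and positive on $A_u$, so it is at least $2\eta$ there for some $\eta>0$. This settles the case $n=\infty$.

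It also shows that $\Phi-2\eta k_0$ avoids $-\inte K$ on $A_u$. If $n<\infty$, let $P_i$ run through the convex pieces of $\epi(F+I_{A_u})$. We obtain $y_i^*$ by separating $\{w-\Lambda(x)-2\eta k_0:(x,w)\in P_i\}$ from $-\inte K$.

$\bullet$ \emph{Step 2. The multiplier.} The set $D:=\{x\in C:\max_iy_i^*(\Phi(x))\le\eta\}$ is weakly compact and misses $A_u$. Take $m$ and $\pi$ from Lemma \ref{tube}, so that $r+m\le d_Y$. The common kernel of $K^+$ is $K\cap-K$. Hence there are $e_1^*,\dots,e_m^*\in K^+$ that are linearly independent modulo the span of the $y_i^*$. Consequently $(e_1^*,\dots,e_m^*)$ maps $Y_0:=\bigcap_i\ker y_i^*$ onto $\R^m$.

By $(\HH_3)$ there is $M>0$ such that $y_1^*\circ\Phi\ge-M$ and $e_j^*\circ\Phi\ge-M$ on $C$ for all $j$. Fix $\delta>0$ with $\delta mM\le\eta$. Choose $v_j\in-\delta k_0+Y_0$ with $e_j^*(v_j)=1$ and $e_l^*(v_j)=0$ for $l\ne j$. For $\mu>0$ put $T_\mu z:=\mu\sum_j(\pi z)_jv_j$.

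$\bullet$ \emph{Step 3.} Suppose that $\Phi(x)+T_\mu z\in-K$ for some $(x,z)\in Q_u$, and let $\zeta:=\mu\pi z$. Applying $e_j^*$ gives $\zeta_j\le M$. Applying $y_i^*$ then gives
\[
y_i^*(\Phi(x))\le\delta\sum\nolimits_j\zeta_j\le\eta\qquad(1\le i\le r).
\]
So $x\in D$, and therefore $\|\zeta\|\ge\mu$. But $\zeta$ lies in the bounded set defined by $\zeta_j\le M$ for all $j$ and $\sum_j\zeta_j\ge-M/\delta$, and this set does not depend on $\mu$. For large $\mu$ we reach a contradiction. Such a $T_\mu$ satisfies \eqref{lag}, so it lies in $\L_+^w(S,K)$, and $(\beta)$ follows.
\end{proof}

\section{Duality for nonconvex robust vector problems}

For $L\in\L(X,Y)$ put
\begin{gather*}
M^L:=(F-L)(A\cap\dom F),\\
M^L_{T,u}:=\{F(x)-Lx+Tz:(x,z)\in Q_u,\ x\in\dom F\}.
\end{gather*}
The problem with objective $F-L$ has the value $\winf({\rm RVP}^L):=\winf M^L$. Its weak Lagrangian robust dual \cite{DL18,DL} has the value
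\[
\wsup({\rm RVD}_w^L):=\wsup\bigcup_{(T,u)\in\L_+^w(S,K)\times\U}\winf M^L_{T,u},
\]
where values $-\infty_Y$ in the union are discarded. The next theorem asserts that the two values coincide. We do not claim that the dual value is attained.

\begin{theorem}[Stable zero duality gap]\label{dual}
Assume $(\HH_3)$ and one of the following conditions:
\begin{itemize}[nosep]
\item[\rm(i)] $\U$ is a singleton, $F+I_A$ has at most $n$ convex pieces, and $n+d_Z\le d_Y$;
\item[\rm(ii)] $d_Y\ge2$, $Z=\R$, $S=\R_+$, $C$ is convex, $F$ is $K$-convex, $\U$ is a convex subset of a topological vector space, and on $C\times\U$ the function $G_u(x)$ is finite, quasiconvex in $x$, and quasiconcave and usc in $u$.
\end{itemize}
Then $\epi(F+I_A)^*=\cl\B$, and $\wsup({\rm RVD}_w^L)=\winf({\rm RVP}^L)$ for every $L\in\L(X,Y)$.
\end{theorem}

\begin{proof}
$\bullet$ \emph{Step 1.} We show that
\begin{equation}\label{shift}
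(L,y)\in\epi(F+I_A)^*,\ \varepsilon>0\ \Longrightarrow\ (L,y+\varepsilon k_0)\in\B,
\end{equation}
which gives the first assertion. Let $\Lambda:=(L,y+\varepsilon k_0)$. The set $D:=\{x\in C:F(x)-\Lambda(x)\in-K\}$ misses $A$. In case (i), Theorem \ref{farkas} applies directly.

In case (ii) the set $D$ is convex and weakly compact, and each $G_u$ is weakly lsc on $C$ by $(\HH_3)$. If $D\ne\emptyset$, Sion's minimax theorem \cite{Sion} gives
\[
\sup_{u\in\U}\min_{x\in D}G_u(x)=\min_{x\in D}\sup_{u\in\U}G_u(x)>0 .
\]
So in any event $D$ misses some $A_u$. Since $F+I_{A_u}$ is $K$-convex, Theorem \ref{farkas} applies with $n=1$.

$\bullet$ \emph{Step 2.} For $\emptyset\neq M\subset Y$ let
\[
O(M):=\{v\in Y:v+\varepsilon k_0\notin M+\inte K\text{ for some }\varepsilon>0\}.
\]
This is the interior of the closed set $Y\setminus(M+\inte K)$, and it is dense in that set. So if it is nonempty, its boundary is $\winf M$. For $v\in O(M)$, the ray $v+\R_+k_0$ reaches this boundary at a positive parameter. It follows that $O(M)=(Y\cap\winf M)-\inte K$.

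Now $v\notin M^L+\inte K$ means that $(L,-v)\in\epi(F+I_A)^*$. Likewise, $v\notin M^L_{T,u}+\inte K$ means that $(L,-v)$ satisfies \eqref{lag}. Hence \eqref{shift} and the inclusion $M^L\subset M^L_{T,u}$ give
\[
O(M^L)=\bigcup_{T,u}O(M^L_{T,u})=V-\inte K,\qquad V:=Y\cap\bigcup_{T,u}\winf M^L_{T,u}.
\]
This set differs from $Y$. It is nonempty because each $y^*\circ(F-L)$, $y^*\in K^+\setminus\{0\}$, is bounded below on $C$. Taking boundaries yields $\winf M^L=\wsup V$.
\end{proof}

When $d_Y=\infty$, case (i) puts no convexity condition on $F$, $G$ or $C$. The next result shows that the dimension bound is optimal for every $n$, including $n=\infty$.

\begin{proposition}
Let $d_Z\ge1$, $1\le n\le\infty$ and $n+d_Z>d_Y$. Then there is a problem with one scenario and $F=0$ that satisfies $(\HH_3)$, such that $I_A$ has at most $n$ convex pieces and $\epi I_A^*\ne\cl\B$.
\end{proposition}

\begin{proof}
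Here $d_Y<\infty$. If $d_Z\ge d_Y$, use Theorem \ref{threshold}(ii). Otherwise put $q:=d_Y-d_Z$, so that $2\le q+1\le n$. Let $Z_0$ be a complement of $S\cap-S$. Construct $N$, $\ell$ and $\nu$ on $Z_0$ as in the proof of Theorem \ref{threshold}(ii). Let $X:=Z_0\times\R^q$, with points $x=(x',\xi)$, and put
\begin{gather*}
\gamma(\xi):=\max\{\xi_1,\dots,\xi_q,\,-\xi_1-\dots-\xi_q\},\\
C:=\{x:\nu(x')+\gamma(\xi)=1\},\qquad G(x):=x'.
\end{gather*}
The set $A=\{x:x'\in N,\ \ell(x')+\gamma(\xi)=1\}$ is nonempty and compact, and it is a union of $q+1$ convex sets. The mapping $G$ is linear, and every ray from the origin meets $C$. So Lemma \ref{ray}, applied to $T\circ G-L$, shows as before that $y\notin-\inte K$ for all $(L,y)\in\cl\B$.

The image of $K$ in $Y/(K\cap-K)$ is a pointed closed cone in a finite-dimensional space. Hence some $y^*\in K^+$ is positive on $K\setminus(-K)$. Choose an isomorphism $L$ of $X$ onto a complement of $K\cap-K$ such that $y^*(Lx)=-\ell(x')$. For $x\in A$ we have $y^*(Lx)\le0$ and $Lx\notin K\cap-K$, so $Lx\notin K$. By compactness there is $\varepsilon>0$ with $Lx+\varepsilon k_0\notin K$ for all $x\in A$. Thus $(L,-\varepsilon k_0)\in\epi I_A^*\setminus\cl\B$.
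\end{proof}

\section{Application to robust multiobjective programs}

Let $Y=\R^p$, $K=\R_+^p$, $Z=\R^m$ and $S=\R_+^m$, with $m,p\ge1$. Consider
\[
{\rm(RMP)}\qquad\wmin\{(f_1(x),\dots,f_p(x)):x\in C,\ g_j(x,u)\le0,\ \forall j\le m,\ \forall u\in\U\},
\]
where all functions are real-valued. We call (RMP) a \emph{compact program with convex scenarios} if $C$ is convex and weakly compact, each $f_i$ is convex and lsc, each $g_j(\cdot,u)$ is weakly lsc on $C$, and each set $A_u$ is convex. The functions $g_j(\cdot,u)$ need not even be quasiconvex. In this setting nonnegative matrices suffice as multipliers.

\begin{theorem}\label{pos}
Let $k\in\R_+^p\setminus\{0\}$. The formula $\epi(F+I_A)^*=\cl(\sco_k\A)$ holds for all compact programs with convex scenarios if and only if $m<p$.
\end{theorem}

\begin{proof}
If $m\ge p$, use Theorem \ref{threshold}(ii) and the inclusion $\A\subset\B$.

Let $m<p$. After permuting coordinates and rescaling $k$, we may assume that the last coordinate functional $y^*$ satisfies $y^*(k)=1$. Each $f_i$ is weakly lsc, hence bounded below on $C$. Put $b:=\min_Cf_p$. Given $\bar x\in C\setminus A$, Proposition \ref{cuts}(ii) provides, after rescaling, $u$ and $a$ with $a(\bar x)>0$ and $a(x)\le\|z\|$ on $Q_u$. Taking for $z$ the positive part of $G_u(x)$ gives
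\[
a(x)\le\max\{0,g_1(x,u),\dots,g_m(x,u)\}\quad\forall x\in C.
\]

We claim that $(y^*,b+t(a-\varepsilon))$ is $\A$-admissible for all $t,\varepsilon>0$. Let $\Lambda=(\Lambda^1,\dots,\Lambda^p)$ satisfy $\Lambda^p\le b+t(a-\varepsilon)$. Choose $\mu>0$ such that $f_j-\Lambda^j+\mu\varepsilon\ge0$ on $C$ for all $j\le m$. Let $T$ be the positive operator $Tz:=\mu(z_1,\dots,z_m,0,\dots,0)$.

Take $(x,z)\in Q_u$. If $a(x)\le\varepsilon$, the last coordinate of $F(x)-\Lambda(x)+Tz$ is nonnegative. Otherwise $z_j\ge g_j(x,u)>\varepsilon$ for some $j\le m$, and the $j$th coordinate is nonnegative. So \eqref{lag} holds, which proves the claim. Steps 1 and 4 of the proof of Theorem \ref{main} now apply with these pairs in place of \eqref{pairs} and with $\M=\A$.
\end{proof}

\end{document}
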